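\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lcp}{\mathrm{lcp}}

\begin{document}

\title{Truthful Approximation Schemes for Scheduling Charging in the Smart Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{charge scheduling problem}, a time-varying supply of electricity is divided among vehicles whose owners value reaching given charge levels by given deadlines. With multiple deadlines per vehicle the problem is strongly NP-hard, which stands in the way of using the VCG mechanism. We consider vehicles that are available in all periods. For every fixed $\eps>0$, any supply, and any number of periods and deadlines, we give a deterministic truthful mechanism that obtains a $1-\eps$ fraction of the optimal welfare in quasi-polynomial time, provided that demand is polynomially bounded or charging speed is unbounded. In the first case the speed limits may be private. Polynomial time suffices if we compare with the optimum for demands inflated by $1+\eps$, provided that speed is unbounded or the positive supplies are within a constant factor of each other. For unbounded speed we also obtain a truthful polynomial-time approximation scheme (PTAS) for constant demand, which is already strongly NP-hard, and a PTAS without incentive guarantees for arbitrary demand.
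\end{abstract}

\section{Introduction}

An electric vehicle is usually parked for much longer than it takes to charge. A provider with limited network capacity, or with a fluctuating renewable supply, can use this freedom to serve first the owners who need their charge most. To do so it has to ask the owners what they need, and it has to make an honest answer their best choice.

\citet{weerdt} formalized the underlying optimization problem and classified about 30 of its variants. In their model an owner can state several needs, such as a small reserve in the evening and a full battery in the morning. They proved that over a long horizon this makes the problem strongly NP-hard, even with constant demand and unbounded charging speed. The Vickrey-Clarke-Groves (VCG) mechanism needs an exact optimum, and it generally stops being truthful when given an approximate one. It does remain truthful if it optimizes exactly over a restricted \emph{range} of allocations that is fixed in advance. They therefore closed by asking how the allocation space should be discretized to obtain a good tractable range.

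In this paper such ranges are constructed. They lose an arbitrarily small fraction of the welfare, and they can be searched exactly in quasi-polynomial time. This holds for every variant without gaps in availability, except when speed limits are combined with unbounded demand. No assumption is needed on the slack in the deadlines or on the size of a vehicle relative to the supply. We also construct ranges that can be searched in polynomial time. These are near-optimal against a slightly weaker benchmark, if speed is unbounded or the supply fluctuates by a bounded factor.

We begin with the model and its relation to known auction and scheduling problems. The main section then treats speed limits, unbounded demand, and polynomial running time, in this order. We end with the cases that remain open.

\section{The Charge Scheduling Problem}

There are periods $T=\{1,\ldots,|T|\}$ with publicly known integer supplies $m_t\geq0$. We write $M_t=m_1+\cdots+m_t$ and assume $M=M_{|T|}\geq1$. Each of $n$ agents has a maximum charging speed $s_i$, which is a positive integer or $\infty$, and a list of \emph{requests} $(v,d,w)$. A request has a rational value $v\geq0$, a deadline $d\in T$, and a positive integer demand $w$. Speeds and requests are private. Numbers are written in binary, and $N$ is the length of the input.

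An allocation offers agent $i$ a real amount $a_i(t)\geq0$ in period $t$, subject to $\sum_ia_i(t)\leq m_t$. The resulting charge \emph{level} is
\[
\bar a_i(t)=\sum_{t'\leq t}\min\{a_i(t'),s_i\}.
\]
A request $(v,d,w)$ of agent $i$ is \emph{met} if $\bar a_i(d)\geq w$. The value $v_i(a)$ of the agent is the total value of its met requests, and $\OPT$ is the maximum of the welfare $\sum_iv_i(a)$. By $\OPT_\eps$ we denote the maximum when every demand is multiplied by $1+\eps$. For unbounded speeds this is the same as dividing the supply by $1+\eps$.

We distinguish the following variants.
\begin{itemize}
\item The \emph{charging speed} is \emph{fixed} in the general model above, and \emph{unbounded} if all $s_i=\infty$. We do not allow \emph{gaps}, i.e., periods in which a particular agent cannot charge.
\item The \emph{demand} is \emph{constant} or \emph{polynomial} if there is a public bound $W$ on all demands that is constant or polynomial in $n$ and $|T|$, respectively. Otherwise it is \emph{unbounded}.
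\end{itemize}
The numbers of periods and of requests per agent are never restricted.

A mechanism is \emph{maximal-in-range} if it returns an allocation $a^*$ of maximum reported welfare in a set $\mathcal R$ that does not depend on the reports. Let agent $i$ pay $\max_{a\in\mathcal R}\sum_{j\neq i}v_j(a)-\sum_{j\neq i}v_j(a^*)$. Then truthful reporting is a dominant strategy \citep{nr}, and payments and utilities are nonnegative. All our mechanisms are of this kind, with ranges that depend only on $n$, $\eps$, the supply and, where applicable, $W$.

Note that an agent benefits from every request that happens to be met, whether or not the scheduler aimed for it, and that charge cannot be taken back. Exact optimization must account for these side effects. In particular, we cannot simply round the deadlines or treat distant parts of the horizon as independent.

Throughout, $0<\eps<1$ and
\[
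K=\lceil10/\eps\rceil,\qquad\gamma=1/K,\qquad q=1+\gamma .
\]
Logarithms without a base are binary, and $q^K\geq2$. The \emph{magnitude} of $u>0$ is $\lfloor\log_qu\rfloor$, and $0$ has a magnitude of its own. The integers $0,\ldots,M$ have at most $\Gamma=\lceil K\log M\rceil+2$ magnitudes. We write $u^+=\max\{u,0\}$. The norm $\|y\|$ of a nonnegative vector is the sum of its coordinates.

\section{Relation to Known Auction and Scheduling Problems}

With one period, charge scheduling is a multi-unit auction with multi-minded bidders. For this problem \citet{dn} give a maximal-in-range PTAS, which serves a few special bidders exactly and gives rounded amounts to the others. We use the same division. \citet{ktv} give truthful approximation schemes for a constant number of goods, including one for multi-minded bidders that exceeds the supply by a factor $1+\eps$. There the number of goods appears in the exponent of $n$, so periods cannot be treated as separate goods.

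With a single deadline per agent and unbounded speed, the problem is one of scheduling jobs with deadlines on one machine, for which \citet{bkv} give a truthful fully polynomial scheme. With speed limits and constant supply it is known as scheduling malleable jobs \citep{jain,wu}. The truthful mechanism of \citet{jain} is near-optimal when speeds are small relative to the supply and each deadline is a large multiple of the minimum processing time. These mechanisms rely on each agent either winning or losing, which is no longer the case with multiple deadlines. In on-line charging, \citet{gerding} obtain truthfulness by sometimes discarding allocated units.

If speed is unbounded and all requests of an agent have the same demand, we obtain the generalized incremental knapsack problem. For this special case, and without incentives, \citet{fsz} give a $(1/2-\eps)$-approximation and a quasi-polynomial approximation scheme.

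Several of our tools are standard: flows for preemptive feasibility \citep{horn}, rounding a vertex of a linear program \citep{fc}, shifting \citep{hm}, and hashing with limited independence \citep{wc}. Our polynomial-time range merges bidders along a binary tree, as \citet{dd} do for one good, and its dyadic pieces resemble buddy memory allocation \citep{knowlton}.

\section{Truthful Approximation of Charge Scheduling}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l|l}
\emph{charging speed}&\emph{restriction}&\emph{welfare}&\emph{time}&\emph{truthful}\\\hline
fixed&demand polynomial&$(1-\eps)\OPT$&quasi-polynomial$^{T\ref{thm:speed}}$&yes\\
fixed&supply ratio constant&$(1-\eps)\OPT_\eps$&polynomial$^{T\ref{thm:speedpoly}}$&yes\\\hline
unbounded&none&$(1-\eps)\OPT$&quasi-polynomial$^{T\ref{thm:staged}}$&yes\\
unbounded&none&$(1-\eps)\OPT$&polynomial$^{T\ref{thm:ptas}}$&not claimed\\
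unbounded&none&$(1-\eps)\OPT_\eps$&polynomial$^{T\ref{thm:margin}}$&yes\\
unbounded&all $w\leq\eps^2M_d$&$(1-5\eps)\OPT$&polynomial$^{C\ref{cor:small}}$&yes\\
unbounded&demand constant&$(1-\eps)\OPT$&polynomial$^{C\ref{cor:constant}}$&yes
\end{tabular}
\caption{\label{tab}Guarantees for fixed $\eps$, with multiple deadlines and no gaps. T$x$ is Theorem~$x$ and C$x$ is Corollary~$x$. The supply ratio is the largest supply divided by the smallest positive supply.}
\end{table}

Table~\ref{tab} gives an overview of the results. The parameters $h$ and $L$ are set anew in each subsection.

\subsection{Fixed Charging Speed}

In this subsection we replace infinite speeds by $M$. Let $0=y_i(0)\leq y_i(1)\leq\cdots$ be required levels for some set of agents. They are \emph{reachable} from a supply $(\mu_t)$ if some allocation of that supply has $a_i(t)\leq s_i$ and $\bar a_i(t)\geq y_i(t)$ for all $i$ and $t$. For a vector $d$ with an entry $d_i\in\{0,\ldots,|T|\}$ for each of these agents, let $\sigma_d(t)=\sum_{i:d_i\geq t}s_i$.

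\begin{prop}\label{prop:flow}
The levels $y$ are reachable if and only if
\begin{equation}\label{eq:cut}
\sum_t\min\{\mu_t,\sigma_d(t)\}\geq\sum_iy_i(d_i)\quad\text{for all }d.
\end{equation}
If all data are multiples of $1/Q$, the allocation can be chosen in multiples of $1/Q$. Furthermore:
\begin{enumerate}
\item[(a)] Reachability is preserved by exchanging two supplies so that the larger one comes first.
\item[(b)] If $y_i(t)-y_i(t-1)\leq s_i$ and $\sum_iy_i(t)\leq\mu t$ for all $i$ and $t$, then $y$ is reachable from the constant supply $\mu$.
\end{enumerate}
\end{prop}
\begin{proof}
Take arcs of capacity $\mu_t$ from a source to period $t$, of capacity $s_i$ from period $t$ to a node $(i,t)$, of infinite capacity from $(i,t)$ to $(i,t+1)$, and of capacity $y_i(t)-y_i(t-1)$ from $(i,t)$ to a sink. The levels are reachable exactly when a flow saturates the sink arcs. In a finite cut, the nodes of agent $i$ on the sink side are those with $t\leq d_i$, for some $d_i$. With period $t$ placed on its cheaper side, it contributes $\min\{\mu_t,\sigma_d(t)\}$. The max-flow min-cut theorem and flow integrality give the first two claims.

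The function $\sigma_d$ is nonincreasing, so the exchange in (a) does not decrease the left side of (\ref{eq:cut}). For (b), let $k$ be the number of periods with $\sigma_d(t)>\mu$. The left side is then $\mu k+\sum_is_i(d_i-k)^+\geq\sum_i\bigl(y_i(k)+s_i(d_i-k)^+\bigr)\geq\sum_iy_i(d_i)$.
\end{proof}

A few agents of high value must be served exactly, and the supply that they leave to the others can follow an arbitrary pattern. There are too many patterns to enumerate. The next proposition shows that, after a slight reduction, the pattern can be freely rearranged within a small number of simple sets. A \emph{rectangle} is a set of periods of the form $\{t:t_1\leq t\leq t_2,\ \mu_1\leq m_t\leq\mu_2\}$.

\begin{prop}\label{prop:rearrange}
Let $a$ be an integral allocation with $a_i(t)\leq s_i$, let $H$ be a set of at most $h$ agents, where $h\geq1$, and let $\ell_t=\sum_{i\notin H}a_i(t)$. The periods can be partitioned into $(hK\log2M)^{O(1)}$ rectangles with the following property. If $\ell^*$ arises from $\ell$ by permuting entries within rectangles, then $m-\ell^*/q$ is nonnegative, and the levels $(\bar a_i)_{i\in H}$ are reachable from it.
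\end{prop}
\begin{proof}
For $d$ indexed by $H$, define the integers
\[
S(d)=\sum_t\min\{m_t,\sigma_d(t)\}-\sum_{i\in H}\bar a_i(d_i),\qquad e_d(t)=(m_t-\sigma_d(t))^+ .
\]
By (\ref{eq:cut}), for $0\leq\ell'\leq m$ the levels are reachable from $m-\ell'$ if and only if
\begin{equation}\label{eq:cost}
\sum_t(\ell'_t-e_d(t))^+\leq S(d)\quad\text{for all }d.
\end{equation}
This holds for $\ell'=\ell$, and $0\leq S(d)\leq M$. Let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. Concavity of $\min\{m_t,\cdot\}$ gives $S(d\vee d')+S(d\wedge d')\leq S(d)+S(d')$, and so $S(d\vee d')\leq S(d)+S(d')$.

For each \emph{scale} $\beta\in\{0,1,2,4,\ldots,2^{\lceil\log M\rceil}\}$, let $d^\beta$ be the coordinatewise maximum of all $d$ with $S(d)\leq\beta$. The zero vector is one of these. At most $h$ of them suffice to attain the maximum, so $S(d^\beta)\leq h\beta$. Give period $t$ the \emph{$\beta$-weight} $(\ell_t-e_{d^\beta}(t))^+$. By (\ref{eq:cost}), the total $\beta$-weight is at most $h\beta$.

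We cut the time axis and the supply axis $\{0,\ldots,M\}$ into intervals, called \emph{strips}. The weight of a supply value is the total weight of the periods with that supply.
\begin{enumerate}
\item Cut the time axis wherever some $\sigma_{d^\beta}$ changes. For $\sigma=0$, and for each of the at most $h+1$ values $\sigma$ of each $\sigma_{d^\beta}$, cut the supply axis wherever the magnitude of $(u-\sigma)^+$ changes as a function of $u$.
\item Let $\delta=\gamma/(6h\Gamma)$. For each $\beta>0$ and each axis, isolate every element at which the running $\beta$-weight reaches or passes a new multiple of $\delta\beta$. This takes $O(h/\delta)$ cuts.
\end{enumerate}
The products of two strips define the rectangles, and their number is as claimed. By step~1, $m_t$ and every $e_{d^\beta}(t)$ have constant magnitude on each rectangle. In particular $\ell^*/q\leq m$. By step~2, a strip with more than one element has $\beta$-weight at most $\delta\beta$. This is also true for $\beta=0$.

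Now fix $d$ and let $\beta$ be the least scale with $\beta\geq S(d)$. Then $\beta\leq2S(d)$, and $d\leq d^\beta$ gives $e_d\geq e_{d^\beta}$. Call a rectangle \emph{bad} if $e_d$ does not have constant magnitude on it. Then either $\sigma_d$ changes inside its time strip, or the magnitude of $(u-\sigma)^+$ changes inside its supply strip for some value $\sigma$ of $\sigma_d$. There are at most $h+(h+1)\Gamma\leq3h\Gamma$ such strips, and each has more than one element. The bad rectangles therefore have total $\beta$-weight at most $3h\Gamma\delta\beta\leq\gamma S(d)$.

Suppose that the permutation moves $\ell_{t'}$ to period $t$. For any function $e$ of constant magnitude on their rectangle we have $e(t)\geq e(t')/q$, and hence
\[
(\ell^*_t/q-e(t))^+\leq(\ell_{t'}-e(t'))^+/q .
\]
Apply this with $e=e_{d^\beta}\leq e_d$ on the bad rectangles, and with $e=e_d$ on the others. Summing gives $\sum_t(\ell^*_t/q-e_d(t))^+\leq(\gamma S(d)+S(d))/q=S(d)$, which is (\ref{eq:cost}).
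\end{proof}

Next, we show that agents who share a nearly constant supply can be given piecewise constant rates. This costs some supply, but it needs no extra speed.

\begin{prop}\label{prop:flatten}
Consider an integral allocation on $k\leq M$ periods that respects the speeds and uses at most $q\mu$ per period, for an integer $\mu$. These periods can be cut into at most $2\Gamma^2$ intervals so that the same levels are reached by an allocation that respects the speeds, uses at most $q^3\mu$ per period, and gives each agent in each interval a multiple of $K^{-3}$, spread evenly.
\end{prop}
\begin{proof}
Number the periods $1,\ldots,k$ and let $x_i(t)$ be the given levels. For a period $t$, let $[t_0,t_1]$ be the set of periods of the same magnitude as $t$. Define $f_i(0)=0$ and
\[
f_i(t)=\min\{x_i(t_0)+s_i(t-t_0),\ q\,x_i(t_1)\},\qquad y_i(t)=\max_{t'\leq t}f_i(t').
\]
Then $f_i\geq x_i$. Also $f_i(t)\leq f_i(t-1)+s_i$, where for $t=t_0$ we use $f_i(t_0)=x_i(t_0)$. So $y_i$ grows by at most $s_i$ per period. Moreover, $\sum_iy_i(t)\leq q\sum_ix_i(t_1)\leq q^2\mu t_1\leq q^3\mu t$. By Proposition~\ref{prop:flow}(b), $y$ is reachable from the supply $q^3\mu$, in multiples of $K^{-3}$.

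Split each $[t_0,t_1]$ into maximal intervals $[\tau_1,\tau_2]$ on which $t-t_0$ has constant magnitude. Split off the first period of each, and average the allocation over each resulting interval. This respects speeds and supply, and it preserves the levels at $\tau_1$ and $\tau_2$.

Let $t\in[\tau_1,\tau_2]$. If $f_i(\tau_2)=x_i(t_0)+s_i(\tau_2-t_0)$, the speed limit implies that the level at $t$ is at least $x_i(t_0)+s_i(t-t_0)\geq x_i(t)$. Otherwise $x_i(t_0)+s_i(\tau_2-t_0)>q\,x_i(t_1)$. As $\tau_2-t_0\leq q(\tau_1-t_0)$, we then have $f_i(\tau_1)\geq x_i(t_1)\geq x_i(t)$, so the required level is already reached at $\tau_1$.
\end{proof}

\begin{thm}\label{thm:speed}
For fixed, private charging speeds there is a deterministic truthful mechanism with welfare at least $(1-\eps)\OPT$ and running time $N^{(K\log2M)^{2^{O(K)}}}$. For fixed $\eps$, quasi-polynomial time thus suffices if the supply or the demand is polynomially bounded.
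\end{thm}
\begin{proof}
Let $L(h)=(hK\lceil\log2M\rceil)^{c_0}$, with an absolute integer constant $c_0$ such that $L(h)$ is at least $2\Gamma^3$ times the number of rectangles in Proposition~\ref{prop:rearrange}. Put $h_0=1$ and $h_{j+1}=h_j+L(h_j)$, so that $h_K=(K\log2M)^{2^{O(K)}}$. The range consists of the feasible allocations obtained as follows.
\begin{enumerate}
\item Choose at most $h_K$ \emph{special} agents and at most $h_K$ disjoint rectangles. The other agents are \emph{ordinary}.
\item Give each ordinary agent a multiple of $K^{-3}$ in each rectangle, spread evenly over its periods, and nothing elsewhere.
\item Divide the remaining supply among the special agents in any way.
\end{enumerate}

To optimize over this range, enumerate the special agents, the rectangles, and the total ordinary amount in each rectangle. The two groups of agents are then independent. The ordinary agents are handled by a dynamic program (DP) over agents, whose state is the vector of amounts used so far. The remaining supplies are multiples of $1/Q$ for some integer $Q\leq K^3|T|^{h_K}$. By Proposition~\ref{prop:flow}, the special agents have an optimal allocation in multiples of $1/Q$. It is found by a DP over periods, whose state is the vector of their levels. The total time is $(NM)^{O(h_K^2)}$.

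For the welfare bound, take an optimal allocation $a$. By Proposition~\ref{prop:flow} we may assume that it is integral and respects the speeds. Rank the agents by decreasing $v_i(a)$. For some $j<K$, the agents with ranks $h_j+1,\ldots,h_{j+1}$ have total value at most $\gamma\OPT$. Make the first $h_j$ agents special. Then any $L(h_j)$ ordinary agents have total value at most $\gamma\OPT$.

Apply Proposition~\ref{prop:rearrange}, and let $\ell^*$ be the ordinary load sorted in nonincreasing order within each rectangle. By Proposition~\ref{prop:flow}(a), the ordinary agents reach their levels with an integral allocation of $\ell^*$. Split each rectangle into at most $\Gamma$ \emph{runs} on which $\ell^*$ has constant magnitude. Apply Proposition~\ref{prop:flatten} to each run of positive load, with $\mu$ the least load in the run. Such a run has at most $M$ periods.

This gives at most $L(h_j)$ disjoint rectangles $P$, each with the least load $\mu_P$ of its run. It also gives amounts $u_{iP}$ that preserve the value of every ordinary agent and satisfy $\sum_iu_{iP}\leq q^3\mu_P|P|$. Consider the linear program, over the ordinary agents,
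\[
\max\sum_i\xi_iv_i(a)\quad\text{subject to}\quad\sum_i\xi_iu_{iP}\leq\mu_P|P|/q\ \text{ for all }P,\qquad0\leq\xi_i\leq1 .
\]
The point with all $\xi_i=q^{-4}$ is feasible, and an optimal vertex has at most $L(h_j)$ fractional coordinates. Serve the agents with $\xi_i=1$ at this vertex. Their load is at most $\ell^*/q$, so the special agents can keep their full value. The allocation lies in the range and has welfare at least $(q^{-4}-\gamma)\OPT\geq(1-\eps)\OPT$.

Finally, if demands are bounded by $W$, capping each supply at $nW$ leaves $\OPT$ unchanged and gives $M\leq nW|T|$.
\end{proof}

\subsection{Unbounded Demand}

When $M$ is exponential, the running time in Theorem~\ref{thm:speed} is no longer quasi-polynomial. We now remove this dependence for unbounded charging speed.

A \emph{path} is a sequence of \emph{corners} $0=y^0\leq y^1\leq\cdots\leq y^k$ in $\mathbb R^n$, joined by straight \emph{steps}. It defines the feasible allocation whose level vector after period $t$ is the point on the path of norm $\min\{M_t,\|y^k\|\}$. A request $(v,d,w)$ of agent $i$ is met exactly when some point $y$ on the path has $y_i\geq w$ and $\|y\|\leq M_d$.

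For an integer $\nu\geq1$, let
\[
A=4K\nu,\qquad h=4K^2,\qquad L=\lceil5K^2\log A\rceil .
\]
A \emph{shift} $\pi\in\{1,\ldots,K\}$ defines $b_0=0$ and $b_r=A^{\pi+(r-1)K}$ for $r\geq1$. Let $r^*$ be the least $r$ with $b_r\geq M$, and let $g_r=\max\{b_r,1\}$. Note that $b_{r+1}/g_r$ is an integer, at most $A^K$.

\begin{prop}\label{prop:structure}
Let speeds be unbounded. There are a shift, nondecreasing nonnegative integer vectors $\hat x(t)$, and a partition of $T$ into consecutive, possibly empty \emph{windows} $0,\ldots,r^*-1$ with the following properties. Each window consists of fewer than $L$ intervals, called \emph{epochs}, some of which are marked \emph{safe}.
\begin{enumerate}
\item[(i)] For each epoch $E$ in window $r$ there is a set $H_E$ of at most $h$ agents such that the other coordinates of $\hat x$ are constant on $E$ and sum to at most $b_{r+1}$.
\item[(ii)] If $t$ lies in a safe epoch of window $r$, then $\|\hat x(t)\|+\nu b_r\leq M_t$.
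\item[(iii)] The requests $(v,d,w)$ of agents $i$ with $d$ in a safe epoch and $\hat x_i(d)\geq w$ have total value at least $(1-3\gamma)\OPT$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $x(t)$ be the level vector of an optimal allocation, rounded down to integers. Let $\theta(t)$ be its $(h+1)$-th largest coordinate, or $0$ if $n\leq h$. Put $c_i(t)=\min\{x_i(t),\theta(t)\}$ and $R(t)=\sum_ic_i(t)$. These are nondecreasing in $t$, and $c_i(t)\leq R(t)/h$.

Period $t$ belongs to the least window $r$ with $R(t)\leq b_{r+1}$. The periods with $R=0$ form one epoch. The other epochs are the maximal intervals on which both $\lceil\log_AR\rceil$ and $\lceil\log_{1+\gamma/4}R\rceil$ are constant. Epochs do not depend on the shift, and each lies in one window. The positive values of $R$ in a window differ by a factor at most $A^K$. A window therefore has at most $4K^2\log A+K+3<L$ epochs.

Choose the shift uniformly at random, and put each agent in a set $Z$ independently with probability $\gamma$. For $t$ in an epoch $E=[t_0,t_1]$, let $\hat x_i(t)=0$ if $i\in Z$, and $\hat x_i(t)=\max\{x_i(t),c_i(t_1)\}$ otherwise. Then $\hat x$ is nondecreasing, and (i) holds with $H_E=\{i:x_i(t_1)>\theta(t_1)\}$.

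If $E$ lies in window $r$, mark it safe when
\[
R(t_0)\geq Ab_r\qquad\text{and}\qquad\sum_{i\in Z}c_i(t_0)\geq\gamma R(t_0)/2 .
\]
For $i\notin Z$ we have $\hat x_i(t)\leq x_i(t)+c_i(t_1)-c_i(t_0)$. In a safe epoch it follows that
\[
\|\hat x(t)\|\leq M_t-\gamma R(t_0)/2+R(t_1)-R(t_0)\leq M_t-\gamma R(t_0)/4\leq M_t-\nu b_r ,
\]
which is (ii).

An epoch with $R=0$ is always safe. For any other epoch, the first condition fails only if $b_r<R(t_0)<Ab_r$, which happens for at most one shift. The sum in the second condition has mean $\gamma R(t_0)$ and variance at most $\gamma R(t_0)^2/h$. By Chebyshev's inequality, that condition fails with probability at most $4K/h=\gamma$. So each request met by the optimum is counted in (iii) with probability at least $1-3\gamma$, and some outcome attains the expectation.
\end{proof}

For the mechanism we take $\nu=n$. The spare supply in (ii) then pays for raising every agent to level $b_r$, which erases the past of all but a few agents. Call a path \emph{staged} if, for some shift, it consists of stages $r=0,\ldots,r^*-1$ of the following form. Stage $r$ leads from a corner $Y^r$ to a corner $Y^{r+1}$, and has its own set of at most $hL$ special agents.
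\begin{enumerate}
\item Every ordinary agent has level $b_r$ in $Y^r$, level $b_{r+1}$ in $Y^{r+1}$, and a multiple of $g_r$ at each corner in between.
\item Every step either raises one special agent, or is a \emph{batch} that raises only ordinary agents. There are at most $L$ batches.
\end{enumerate}

\begin{prop}\label{prop:staged}
For unbounded speeds, a staged path of maximum welfare can be found in time $N^{O(hL^2)}$.
\end{prop}
\begin{proof}
Enumerate the shift. Credit a met request to the step in which its agent first reaches the demand. The welfare is then the sum of the credits of the steps.

Let $C_i$ consist of $b_0,\ldots,b_{r^*}$ and the demands of agent $i$. At all corners of a stage, round the level of each special agent $i$ down to $C_i$. This is consistent at $Y^r$, since an agent that is ordinary in either adjacent stage has level $b_r$ there. The new path is staged. Each demand is first reached in the same step as before, at a point of no larger norm. So it suffices to consider rounded paths.

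In such a path there are $N^{O(hL)}$ possibilities for each $Y^r$. A DP over the pairs $(r,Y^r)$ reduces the problem to finding the best stage between two given corners. For this, enumerate the special agents, their levels during each batch, and the total ordinary level after each batch. Each total has at most $nA^K+1$ possible values, so there are $N^{O(hL^2)}$ choices. A choice fixes the norm at both ends of every batch.

Before, between and after the batches, the best order of steps for the special agents is a longest path in the acyclic grid formed by their sets $C_i$. During a batch, levels are linear in the norm, so the credit of an ordinary agent depends only on its own levels after the batches. The best such levels with the prescribed totals are found by a DP over the ordinary agents, with at most $(nA^K+1)^L$ vectors of partial sums.
\end{proof}

\begin{thm}\label{thm:staged}
For unbounded charging speed and arbitrary supply and demand, there is a deterministic truthful mechanism with welfare at least $(1-\eps)\OPT$ and running time $N^{O(K^6\log^2(Kn))}$.
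\end{thm}
\begin{proof}
The range is the set of allocations of staged paths, and Proposition~\ref{prop:staged} gives the running time. Take $\hat x$ from Proposition~\ref{prop:structure}. Let $t_r$ be the last period before window $r$, with $t_r=0$ and $\hat x(0)=0$ if there is none, and $t_{r^*}=|T|$. Put $Y^r_i=\max\{b_r,\hat x_i(t_r)\}$.

The special agents of stage $r$ are those in a set $H_E$, where $E$ lies in window $r$ or contains $t_r$. There are at most $hL$ of them. By (i), ordinary agents have level $b_r$ in $Y^r$ and $b_{r+1}$ in $Y^{r+1}$.

For $t$ in window $r$, let $y_i(t)=\max\{b_r,\hat x_i(t)\}$, rounded up to a multiple of $g_r$ if $i$ is ordinary. These vectors are nondecreasing and lie between $Y^r$ and $Y^{r+1}$. Pass through them in order, each time using a batch if necessary, followed by steps of single special agents. A batch is needed only on entering an epoch and on moving to $Y^{r+1}$, so the path is staged.

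We have $\hat x_i(t)\leq y_i(t)\leq\hat x_i(t)+b_r$. By (ii), $\|y(t)\|\leq M_t$ in safe epochs. All requests counted in (iii) are therefore met.
\end{proof}

If incentives play no role, an algorithm may ignore old charge and need not equalize it. Then a constant $\nu$ is enough.

\begin{thm}\label{thm:ptas}
For unbounded charging speed and arbitrary supply and demand, the charge scheduling problem has a PTAS.
\end{thm}
\begin{proof}
Take $\nu=5$, so that $A$, $h$ and $L$ are constants, and enumerate the shift. Now let $C_i$ consist of $0$ and the demands of $i$. A \emph{record} is a vector in $\prod_iC_i$ with at most $h$ nonzero coordinates.

A \emph{block} of rank $r<r^*$ from record $P$ to record $Q$ has at most $hL$ special agents, including the supports of $P$ and $Q$. It has between $1$ and $L$ disjoint intervals of periods, and nondecreasing nonnegative vectors $z(t)$ for the periods in these intervals, such that:
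\begin{enumerate}
\item special coordinates lie in $C_i$, and ordinary coordinates are multiples of $g_r/n$ that are constant on each interval;
\item $\|z(t)\|+4b_r\leq M_t$;
\item the first vector is at least $P$, and the last vector $z$ has $\|(z-Q)^+\|\leq2b_{r+1}$.
\end{enumerate}
Its credit is the value of the requests with $d$ in one of the intervals and $z_i(d)\geq w$. A \emph{chain} is a sequence of blocks of increasing rank, each lying after the previous one in time and starting from the record at which that one ends.

Every chain yields an allocation with welfare at least its total credit. Indeed, coordinates of $z$ decrease only between blocks, and by at most $2b_{r+1}$ in total after a block of rank $r$. In a block of rank $r$, the running coordinatewise maximum $y(t)$ of $z$ thus has norm at most $\|z(t)\|+2(b_1+\cdots+b_r)\leq M_t$. The path through the vectors $y(t)$ meets all credited requests.

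Some chain has credit at least $(1-3\gamma)\OPT$. For each window in Proposition~\ref{prop:structure} that has safe epochs, form a block from these epochs. Let $P$ be the previous record, or zero for the first block. Make the support of $P$ and the sets $H_E$ of these epochs special. Obtain $z$ from $\hat x$ by rounding special coordinates down to $C_i$ and ordinary ones up to multiples of $g_r/n$. This keeps all requests in (iii) and adds at most $b_r$ to the norm (nothing if $r=0$), so condition~2 follows from (ii). Let $Q$ be the last vector restricted to $H_E$, for the last safe epoch $E$ of the window. Condition~3 follows from (i) and the monotonicity of $\hat x$.

The best chain is found by a DP over rank, last period and record. To find a best block, enumerate its special agents, its intervals, and the ordinary total on each interval. By condition~3, each total has at most $2nA^K+1$ possible values. Then use a DP over periods for the special agents and a DP over agents for the ordinary ones. All of this takes polynomial time for fixed $\eps$.
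\end{proof}

\subsection{Truthful Mechanisms in Polynomial Time}

We will group the supply into a logarithmic number $L$ of divisible \emph{lots}. Agent $i$ receives a share $z_{ie}$ of lot $e$, with $\sum_iz_{ie}\leq1$. The usual DP stores about $\log n$ bits per lot and so takes time $n^{O(L)}$. We first construct a range that needs only a constant number of bits per lot on average.

Split every lot into $c=256K^5$ equal \emph{lanes}, and let $\Lambda=cL$ and $D=\lceil\log(4K^2n)\rceil$. A \emph{budget} assigns to each lane either $0$ or a fraction $2^{-k}$ with $k\in\{0,\ldots,D\}$. It is \emph{simple} if there are two \emph{anchors} $k',k''\in\{0,\ldots,D\}$ such that the sum of $\min\{|k-k'|,|k-k''|\}$ over its nonzero entries is at most $5K^2\Lambda$.

Identify the agents with distinct elements of the field of order $2^D$, and identify the field with the leaves $\{0,1\}^D$ of a complete binary tree. The \emph{tree range} consists of the shares obtained as follows.
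\begin{enumerate}
\item Choose a polynomial $\phi$ of degree at most two over the field, and place agent $i$ at leaf $\phi(i)$.
\item Give each node a simple budget, which for an inner node is at least the sum of the budgets of its children.
\item An agent that is alone at its leaf receives the budget of the leaf. Its share of a lot is the average of the entries for the lanes of that lot. Other agents receive nothing.
\end{enumerate}
The entries at the root are at most one, so the shares are feasible.

\begin{prop}\label{prop:treedp}
For arbitrary valuations of share vectors, welfare can be maximized over the tree range with $2^{O(K^6L)}n^{O(1)}$ arithmetic operations and evaluations.
\end{prop}
\begin{proof}
A simple budget is described by its anchors, one of five types per lane (zero, or an anchor and a sign), and a vector of distances with sum at most $5K^2\Lambda$. So there are at most $(D+1)^25^\Lambda\binom{5K^2\Lambda+\Lambda}{\Lambda}=(D+1)^22^{O(K^6L)}$ simple budgets. For each of the $2^{3D}$ polynomials, evaluate the recursion
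\[
F(u,B)=\max\{F(u_0,B_0)+F(u_1,B_1):B_0,B_1\text{ simple},\ B_0+B_1\leq B\},
\]
where $u_0$ and $u_1$ are the children of $u$. At a leaf, $F$ is the total value of the agents placed there. Take the best value at the root.
\end{proof}

\begin{prop}\label{prop:tree}
Let $y_{ie}\geq0$ be target shares with $\sum_iy_{ie}\leq1-\gamma$ for every lot $e$. There is a random element $z$ of the tree range such that, for each agent $i$ and any fixed weights $\alpha_e\geq0$, with probability at least $1-\gamma$,
\[
\sum_e\alpha_e\min\{z_{ie},y_{ie}\}\geq(1-\gamma)\sum_e\alpha_ey_{ie}.
\]
\end{prop}
\begin{proof}
By Markov's inequality it suffices to achieve $\Pr[z_{ie}<y_{ie}]\leq\gamma^2$ for all $i$ and $e$.

\emph{Rounding.} Let $f_i=\frac\gamma8\left(\frac1n+\frac1L\sum_ey_{ie}\right)$ and $y'_{ie}=y_{ie}+f_i$. Then $\sum_iy'_{ie}\leq1-3\gamma/4$. Let $k_{ie}$ be the least integer $k\geq0$ with $cy'_{ie}2^k\geq4K$, and let $p_{ie}=\lceil cy'_{ie}2^{k_{ie}}\rceil$. The \emph{claim} $(i,e)$ asks for a fraction $2^{-k_{ie}}$ of each of $p_{ie}$ lanes of lot $e$. This is a share of at least $y_{ie}$. Rounding up costs a factor at most $1+\gamma/4$, so
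\begin{equation}\label{eq:claims}
\sum_ip_{ie}2^{-k_{ie}}\leq(1-\gamma/2)c,\qquad\text{and}\qquad p_{ie}\leq8K\ \text{ if }k_{ie}>0 .
\end{equation}
Let $k_i$ be the least integer $k\geq0$ with $cf_i2^k\geq4K$. Then $k_{ie}\leq k_i\leq D$ and $k_i-k_{ie}\leq\lceil\log(y'_{ie}/f_i)\rceil\leq y'_{ie}/f_i$. Hence
\begin{equation}\label{eq:own}
\sum_e(k_i-k_{ie})\leq9KL .
\end{equation}

\emph{Selecting claims.} Choose $\phi$ uniformly at random, and let $\lcp(i,j)$ be the length of the common prefix of $\phi(i)$ and $\phi(j)$. The values of $\phi$ at any three distinct points are independent and uniform. So for fixed $i$ the variables $\lcp(i,j)$ with $j\neq i$ are pairwise independent, and $\Pr[\lcp(i,j)\geq k]=2^{-k}$ for $0\leq k\leq D$. Define
\[
X_{ie}=\sum_{j:\,\lcp(i,j)\geq k_{je}}p_{je},\qquad V_i=\sum_e\sum_{j\neq i}p_{je}\,(\lcp(i,j)-k_{je})^+,
\]
where the first sum includes $j=i$. Accept claim $(i,e)$ if $X_{ie}\leq c$, $V_i\leq4K^2\Lambda$, and $i$ is alone at its leaf.

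By (\ref{eq:claims}), $X_{ie}$ has mean at most $(1-\gamma/2)c+8K\leq(1-\gamma/4)c$. Terms with $k_{je}=0$ are deterministic, so its variance is at most $8Kc$. By Chebyshev's inequality, the first condition fails with probability at most $128K^3/c=\gamma^2/2$. The mean of $(\lcp(i,j)-k)^+$ is at most $2^{-k}$, so $V_i$ has mean at most $\Lambda$, and the second condition fails with probability at most $\gamma^2/4$. The third fails with probability at most $n2^{-D}\leq\gamma^2/4$. It remains to show that one element of the range grants all accepted claims.

\emph{Assigning lanes.} Locate claim $(i,e)$ at the ancestor of $\phi(i)$ of depth $k_{ie}$. Process the accepted claims of each lot by increasing depth. Give each claim $p_{ie}$ lanes that no earlier claim at the same node or at an ancestor holds. This is possible because those claims, and the claim itself, are counted in $X_{ie}\leq c$. Two claims that hold the same lane are then never on one root-to-leaf path.

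\emph{Budgets.} Consider a node $u$ of depth $k$ and a lane of lot $e$. Its entry is $0$ if no agent below $u$ holds the lane. Otherwise it is the largest of $2^{-k}$ and the fractions $2^{-k_{je}}$ of the holders $j$ below $u$. At a leaf this grants exactly the accepted claims. At an inner node, a holder with $k_{je}\leq k$ is the only holder below $u$, so one child has the same entry as $u$ and the other has $0$. If there are holders but all have $k_{je}>k$, then $u$ has entry $2^{-k}$ and each child has at most $2^{-k-1}$. Thus the children never exceed their parent.

Finally, these budgets are simple. If the budget of $u$ is nonzero, pick an agent $i$ below $u$ with an accepted claim, and use the anchors $k$ and $k_i$. Entries equal to $2^{-k}$ contribute nothing. Larger entries held by $i$ contribute at most $9K\Lambda$, by (\ref{eq:own}). A larger entry held by $j\neq i$ contributes at most $k-k_{je}\leq\lcp(i,j)-k_{je}$, so these contribute at most $V_i$ together. The total is at most $9K\Lambda+4K^2\Lambda\leq5K^2\Lambda$.
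\end{proof}

The randomness is used only in the analysis. In both applications below we use that
\begin{equation}\label{eq:margin}
(1-\gamma)(1-4\gamma)(1+\eps)\geq(1-\eps/2)(1+\eps)\geq1 .
\end{equation}

\begin{thm}\label{thm:margin}
For unbounded charging speed and arbitrary supply and demand, there is a deterministic truthful mechanism with welfare at least $(1-\eps)\OPT_\eps$ and running time $(Kn)^{O(K^8)}N^{O(1)}$.
\end{thm}
\begin{proof}
Lay out the supply on a line, with period $t$ occupying $(M_{t-1},M_t]$. Nothing beyond $M$ is delivered. For $e\in\mathbb Z$, lot $e$ is the interval $(q^{e-1},q^e]$, and a share of it is the same fraction of every part of it.

Let $J$ be the least integer with $q^J\geq3Kn$. For a shift $\pi\in\{1,\ldots,K\}$ and $r\geq0$, put $e_r=2J(rK-\pi)$. Nothing is allocated before position $q^{e_0}<1$. From there on, two phases alternate.
\begin{enumerate}
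\item \emph{Reset $r$} uses lots $e_r+1,\ldots,e_r+J$ to raise every agent, at a uniform pace, to level exactly $q^{e_r}$. No agent is above this level, and these lots have total length at least $nq^{e_r}$.
\item \emph{Round $r$} divides the lots $e_r+J+1,\ldots,e_{r+1}$ by any element of the tree range.
\end{enumerate}
The range contains all such allocations, for all shifts. The level of an agent during round $r$ and reset $r+1$ depends only on its own shares in round $r$. Grouping the requests by the position $M_d$ thus splits the welfare exactly into independent terms, one per round. Only $O(N)$ rounds start before $M$, and each has $O(K^2\log(Kn))$ lots. Proposition~\ref{prop:treedp} gives the running time.

Take an allocation attaining $\OPT_\eps$, spread evenly within each period, and let $x_i(p)$ be the amount of $[0,p]$ that it gives to $i$. In a round with first lot $f$, apply Proposition~\ref{prop:tree} to the targets
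\[
y_{ie}=(1-2\gamma)\frac{x_i(q^{e+1})-x_i(q^e)}{q^{e+1}-q^e}+\gamma\,\frac{x_i(q^f)}{q^f},
\]
which sum to at most $1-\gamma$ for each lot.

Consider a request with $x_i(M_d)\geq(1+\eps)w$, and let $M_d$ lie in lot $e^*\geq0$. For all but at most one shift there is an $r$ with $e_r+2J<e^*\leq e_{r+1}$. Then $e^*$ is in round $r$ and $e^*-f\geq J$. The lots $f,\ldots,e^*-1$ end before the deadline, and under the targets they give the agent
\[
\frac{1-2\gamma}{q}\bigl(x_i(q^{e^*})-x_i(q^f)\bigr)+\gamma\,\frac{q^{e^*-f}-1}{q}\,x_i(q^f)\ \geq\ (1-3\gamma)\,x_i(M_d).
\]
Use the lengths of these lots as weights. By (\ref{eq:margin}), the request is met with probability at least $1-\gamma$. With a random shift, the expected welfare is at least $(1-2\gamma)\OPT_\eps$, and the best allocation in the range is no worse.
\end{proof}

In two cases the benchmark can be replaced by the true optimum.

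\begin{cor}\label{cor:small}
The mechanism of Theorem~\ref{thm:margin} obtains at least $1-5\eps$ times the optimal welfare of the instance restricted to the requests with $w\leq\eps^2M_d$.
\end{cor}
\begin{proof}
Assume $\eps<1/5$ and take an optimum of the restricted instance. Let $x_i(t)$ be the largest demand of a met request of $i$ with deadline at most $t$, or $0$ if there is none. Then $x_i(t)\leq\eps^2M_t$ and $\|x(t)\|\leq M_t$. Remove each agent independently with probability $2\eps$, leaving vectors $x'(t)$. The norm of $x'(t)$ has mean at most $(1-2\eps)M_t$ and variance at most $2\eps^3M_t^2$. So it exceeds $(1-\eps)M_t$ with probability at most $2\eps$. The path through the vectors $(1+\eps)x'(t)$ therefore meets the inflated version of each met request with probability at least $1-4\eps$. Now apply Theorem~\ref{thm:margin}.
\end{proof}

\begin{cor}\label{cor:constant}
For unbounded charging speed and constant demand there is a deterministic truthful PTAS.
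\end{cor}
\begin{proof}
Let $C=\lceil W/\eps^2\rceil$. For any $j\in\{0,\ldots,K-1\}$, the range hands out the first $\min\{jC,M\}$ units of supply one by one in any way. It then continues with the range of Theorem~\ref{thm:margin} for the remaining supply. There are polynomially many such prefixes. A prefix decides the requests with $M_d\leq jC$, and it meets or reduces the demands of the others. Exact optimization thus takes polynomial time.

Some optimal allocation hands out all supply in whole units. For some $j$, its met requests with $jC<M_d\leq(j+1)C$ have value at most $\gamma\OPT$. Copy its prefix for this $j$. Every later request has remaining demand at most $W\leq\eps^2(M_d-jC)$, so Corollary~\ref{cor:small} applies to these requests. The welfare is at least $(1-6\eps)\OPT$, and we can rescale $\eps$.
\end{proof}

This is the variant that \citet[Theorem~4]{weerdt} prove strongly NP-hard. Their values are polynomially bounded integers, so unless P${}={}$NP the scheme cannot be made fully polynomial, even without incentives.

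The tree range also handles speed limits. Let $\rho$ be the largest supply divided by the smallest positive supply.

\begin{thm}\label{thm:speedpoly}
For fixed, private charging speeds and arbitrary demand, there is a deterministic truthful mechanism with welfare at least $(1-\eps)\OPT_\eps$ and running time $(2|T|)^{O(K^8\log2\rho)}N^{O(1)}$.
\end{thm}
\begin{proof}
Group the periods of positive supply by the magnitude of their supply. This gives $O(K\log2\rho)$ classes. In a class with least supply $\mu$, number the periods in order of time. Part $0$ consists of the first $2K$ periods, each a lot of its own. Part $j\geq1$ consists of the next $K2^j$ periods, divided into $K$ lots of $2^j$ consecutive periods. The last part may be incomplete. A share $z$ of a lot is an offer of $z\mu$ in each of its periods. There are $O(K^2\log2\rho\cdot\log2|T|)$ lots in total. We use the tree range on all of them together, and Proposition~\ref{prop:treedp} gives the running time.

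Take an allocation that attains $\OPT_\eps$ and respects the speeds. In each class, leave the charge in part $0$ where it is. In each part $j\geq1$, spread each agent's original charge in the first lot evenly over part $j-1$, and its original charge in any other lot evenly over the preceding lot. Charge only moves earlier, and the rates are now constant on lots. In any period, agent $i$ has rate at most $(1+2\gamma)s_i$ and the total is at most $(1+2\gamma)q\mu$.

Multiply all rates by $(1-\gamma)/((1+2\gamma)q)\geq1-4\gamma$. They now respect the speeds, and they define target shares with sum at most $1-\gamma$ in each lot. For a request counted in $\OPT_\eps$, let the weight of a lot be $\mu$ times its number of periods up to the deadline. By Proposition~\ref{prop:tree} and (\ref{eq:margin}), the request is met with probability at least $1-\gamma$.
\end{proof}

\section{Discussion and Future Work}

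In the variants of Table~\ref{tab}, strong NP-hardness does not prevent a deterministic truthful mechanism from being nearly optimal. The exponents in our running times are large, however, so the results establish what is possible and are not yet practical procedures. Two further directions are discussed below.

\subsection{Remaining Variants}

We have not obtained a truthful PTAS against the true optimum in general. For unbounded speed, Theorems~\ref{thm:staged}, \ref{thm:ptas} and~\ref{thm:margin} each achieve two of three goals: truthfulness, polynomial time, and comparison with $\OPT$. Our methods do not combine all three, because one agent that needs almost the whole supply can dictate the exact positions of logarithmically many lots. Proposition~\ref{prop:staged} enumerates these positions, whereas the tree range needs them to be given.

Fixed speed with unbounded supply and demand is covered only by Theorem~\ref{thm:speedpoly}. With gaps there is no PTAS unless P${}={}$NP. The reduction of \citet[Theorem~3]{weerdt} preserves the maximum number of disjoint 3-sets, and this number is APX-hard to compute \citep{kann}.

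\subsection{Arrival Times}

All our agents are present from the first period. An arrival time is a gap of a particularly simple form, so the reduction just mentioned does not apply to it directly. Our proofs do not apply either, because they repeatedly move charge to earlier periods. Finding good ranges for announced arrival times would be a natural step towards the on-line problem.

\end{document}
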